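# Exact Risk and Geometric Convergence of Smoothed Dantzig-type Estimators with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are missing, the bias-corrected Hessian of least squares can be indefinite. Dantzig-type estimators remain convex in this case, but their known guarantees need restricted eigenvalue or similar conditions and hide the effect of Nesterov smoothing in unspecified constants. We study the ℓ₁ Dantzig-type estimator when $n/d\to\delta$, the design has i.i.d. sub-Gaussian entries missing completely at random, the noise is Gaussian, and the coefficients are i.i.d. sub-Gaussian with an atom at zero. For every $\delta$, missing rate and smoothing level, we determine the limiting risk, provided that there is some noise or some missing signal. The limit does not depend on the design distribution, and no restricted eigenvalue condition is needed. For any fixed positive smoothing level, proximal gradient methods converge geometrically at a dimension-free rate. Finally, smoothing can improve accuracy. If data are missing, $\delta$ is large, and the nonzero coefficients are strong and make up more than 14.3% of all coefficients, then a smoothed estimator has smaller limiting risk than the unsmoothed estimator under every tuning.

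## 1 Introduction

Many high dimensional estimators depend on the data through an affine gradient $\hat H\theta-\hat b$. With missing covariates, an unbiased choice of $\hat H$ need not be positive semidefinite. The corresponding Lasso is then nonconvex (Loh and Wainwright, 2012). The Dantzig-type program

$$\min_\theta\|\theta\|_1\quad\text{subject to}\quad\|\hat H\theta-\hat b\|_\infty\le\lambda \tag{1.1}$$

is convex for every $\hat H$ (Candès and Tao, 2007; Rosenbaum and Tsybakov, 2013).

Motivated by this fact, Zhao, Li, Xu and Liu applied Nesterov's (2005) smoothing to the dual norm in (1.1). They proved that the smoothed estimator retains the usual error rate under a restricted eigenvalue condition. They also showed that it can be computed to accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ iterations.

Two questions remain. First, the restricted eigenvalue condition requires $\hat H$ to be positive in all the relevant directions. What happens when it is not? Second, an upper bound with unspecified constants cannot show whether smoothing costs any accuracy. Is there a tradeoff at all?

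We answer both for designs with i.i.d. entries and proportional dimensions, under Assumptions 2.1 and 2.2 below.

(a) **Exact risk** (Theorem 4.2). The joint empirical law of the true and estimated coefficients converges to a limit determined by two $2\times2$ matrices. This holds for every missing rate and smoothing level, and for approximate as well as exact solutions. The limit is the same for all sub-Gaussian designs.

(b) **Geometric convergence** (Theorem 3.1). With any fixed positive smoothing level, the objective grows quadratically with a dimension-free constant, even if $\hat H$ is indefinite on the true support. Hence $O(\log(1/\varepsilon))$ iterations suffice.

(c) **The effect of smoothing** (Theorem 4.4 and Corollary 4.5). For strong signals and large $\delta=\lim n/d$, we compute the effect of smoothing to order $\delta^{-1/2}$. This term vanishes for complete data. With missing data and the optimal threshold, it can be a gain exactly when the fraction of nonzero coefficients exceeds $0.1428\ldots$

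Earlier work on sparse regression with missing covariates concerns rates (Loh and Wainwright, 2012; Wang et al., 2019; Chandrasekher et al., 2020; Risebrow and Berrett, 2026). Dicker and Lin (2013) give limit laws for the Dantzig selector in fixed dimension. Exact proportional asymptotics are known for the Lasso and other convex M-estimators (Bayati and Montanari, 2012; Donoho and Montanari, 2016; Thrampoulidis et al., 2018), together with universality results (Han and Shen, 2023). Liu et al. (2026) treat nonconvex M-estimators. To our knowledge, no such result covers a Dantzig-type estimator with an indefinite Hessian or a non-Gaussian design.

We follow Bayati and Montanari in using approximate message passing (AMP) as a proof device, and Donoho and Montanari in starting it at its fixed point. This handles a strongly convex–concave perturbation of our problem. The main difficulty is to remove the perturbation. For the Lasso one can use a well-conditioned Hessian on the active set. For (1.1) the active submatrix is square and nonsymmetric, and need not be well conditioned. We show instead that it has only $o(d)$ nearly flat directions, and that the inactive constraints block all of them. The conditional independence of inactive constraints is an idea from random sampling in geometry (Clarkson and Shor, 1989). Our net arguments follow Rudelson and Vershynin (2008).

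**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal T_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ for soft thresholding, applied entrywise. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $H_{TS}$ is a submatrix. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Empirical laws converge in the Wasserstein distance $W_2$, in probability. "W.h.p." means with probability tending to one. Constants $c,C>0$ never depend on $n$ or $d$.

§2 describes the model. §3 and §4 state the computational and statistical results, and §5 discusses their scope. The main proofs are in §6 and the supporting lemmas are proved in the appendices.

## 2 Background

We consider the model $y=X\theta^*+w$ with $X\in\mathbb R^{n\times d}$.

**Assumption 2.1.** We have $n/d\to\delta\in(0,\infty)$, and the following are mutually independent.

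- The entries of $\sqrt nX$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1.
- The entries of $\theta^*$ are i.i.d. copies of a fixed sub-Gaussian variable $\Theta$ with $q=\mathbb P(\Theta\ne0)<1$.
- The noise is $w\sim N(0,\sigma^2I)$.
- Each entry of $X$ is missing independently with probability $\rho\in[0,1)$.

**Assumption 2.2.** With $\bar\rho=1-\rho$, the quantity $\sigma_0^2=\bar\rho(\sigma^2+\rho\,\mathbb E\Theta^2/\delta)$ is positive.

Let $Z$ be $X$ with its missing entries set to zero, and let $A=Z/\sqrt{\bar\rho}$, with columns $a_j$. Up to a common factor $\bar\rho$, the corrected moments of Loh and Wainwright are

$$\hat H=A^\top A-\rho\operatorname{diag}(A^\top A),\qquad \hat b=\sqrt{\bar\rho}\,A^\top y .$$

**Remark 2.3.** By Bai and Yin (1993), the least eigenvalue of $\hat H$ on the support of $\theta^*$ tends to $(1-\sqrt{q/\delta})_+^2-\rho$. When this is negative, every restricted eigenvalue condition fails. Theorems 3.1 and 4.2 include this case.

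## 3 Smoothing and Proximal Gradient Algorithms

### 3.1 Smoothed Objective

For $\lambda>0$ and $\mu\ge0$, we minimize

$$F(\theta)=\|\theta\|_1+\Psi(\hat H\theta-\hat b),\qquad \Psi(g)=\sup_u\Big\{u^\top g-\lambda\|u\|_1-\frac\mu2\|u\|^2\Big\}.$$

For $\mu=0$ this is (1.1). For $\mu>0$ we have $\Psi(g)=\|\mathcal T_\lambda(g)\|^2/(2\mu)$.

Nesterov's smoothing of $\|g\|_\infty$ with parameter $\mu_0$ equals $\min_{\lambda\ge0}\{\lambda+\|\mathcal T_\lambda(g)\|^2/(2\mu_0)\}$. The estimator of Zhao et al. with penalty $\tau_0\|\theta\|_1$ therefore minimizes $F$ with $\mu=\mu_0\tau_0$ and the minimizing value of $\lambda$. We index the family by $(\lambda,\mu)$.

### 3.2 Convergence Analysis

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold, and fix $\lambda,\mu>0$. There are constants $c,C>0$ such that, w.h.p., $F$ has a unique minimizer $\hat\theta$ and

$$F(\theta)-F(\hat\theta)\ge c\|\theta-\hat\theta\|^2\quad\text{whenever }F(\theta)\le F(0). \tag{3.1}$$

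On this event, for every $\varepsilon\in(0,1/2)$, the proximal gradient algorithm started at 0 with step size $\mu/\|\hat H\|^2$ reaches $F(\theta)-F(\hat\theta)\le\varepsilon d$ within $C\log(1/\varepsilon)$ iterations. So does its monotone accelerated version, restarted every $\lceil2\|\hat H\|/\sqrt{c\mu}\rceil$ iterations.

The proof is in §6.3. It rests on the fact that smoothing makes the active constraints outnumber the active variables by a positive fraction of $d$.

## 4 Statistical Properties

### 4.1 Exact Risk

The limit is described by a covariance matrix $Q\in\mathbb R^{2\times2}$ and a matrix

$$M=\begin{pmatrix}\alpha&-\gamma\\ \beta&\alpha\end{pmatrix},\qquad\beta,\gamma>0.$$

Let $\zeta\sim N(0,Q)$ be independent of $\Theta$, and put $\xi=M(\zeta+(\bar\rho\Theta,0)^\top)$. Let $(\vartheta,\upsilon)\in\mathbb R^2$ be the saddle point of

$$|\vartheta|+\frac\beta2\vartheta^2-\xi_2\vartheta+(\alpha-\rho)\vartheta\upsilon-\xi_1\upsilon-\lambda|\upsilon|-\frac{\gamma+\mu}2\upsilon^2 . \tag{4.1}$$

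With $V=(\vartheta-\bar\rho\Theta,\upsilon)^\top$ and $\Sigma_0=\operatorname{diag}(\sigma_0^2,0)$, consider the system

$$Q=\Sigma_0+\frac1\delta\,\mathbb E[VV^\top],\qquad M=I-\frac1\delta\,\mathbb E\Big[\frac{\partial V}{\partial\zeta}\Big]. \tag{4.2}$$

**Definition 4.1.** A random sequence $\tilde\theta$ is a *near-minimizer* if, for some $v$ with $\|v\|=o_P(\sqrt d)$,

$$\|\tilde\theta\|_1+\Psi(\hat H\tilde\theta-\hat b+v)\le\min F+o_P(d).$$

**Theorem 4.2.** Suppose that Assumptions 2.1 and 2.2 hold, and fix $\lambda>0$ and $\mu\ge0$. Then (4.2) has exactly one solution with $Q\succ0$ and $\beta,\gamma>0$. W.h.p. $\min F$ is finite. For every near-minimizer $\tilde\theta$, the empirical law of $(\theta_j^*,\tilde\theta_j)_{j\le d}$ converges to the law of $(\Theta,\vartheta)$. In particular,

$$\frac1d\|\tilde\theta-\theta^*\|^2\ \to\ \operatorname{Risk}(\lambda,\mu):=\mathbb E(\vartheta-\Theta)^2\quad\text{in probability.}$$

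The proof is in §6.2. The law of the design does not appear in (4.2).

**Remark 4.3.** The limit law is continuous in $W_2$ at $\mu=0$. Indeed, minimizers for any sequence $\mu_d\to0$ are near-minimizers for $\mu=0$, with $v=-\mathcal T_\lambda(\hat H\tilde\theta-\hat b)$. Continuity follows by a diagonal argument.

### 4.2 The Effect of Smoothing

Fix $\sigma$, $\rho$ and a variable $\Xi$ with $q=\mathbb P(\Xi\ne0)\in(0,1)$. Suppose that the nonzero values of $|\Xi|$ lie in a compact subset of $(0,\infty)$. We take $\Theta=\sqrt\delta\,\Xi$, which keeps the signal-to-noise ratio fixed as $\delta$ grows. Put

$$\tau^2=\bar\rho\sigma^2+\rho\,\mathbb E\Xi^2,\qquad x_0=\lambda/\tau,\qquad x=(\lambda+\mu/\bar\rho)/\tau .$$

Here $x$ is the total threshold, and $x-x_0$ is the part supplied by smoothing. With $\mathsf z\sim N(0,1)$, define

$$R_0(x)=q(1+x^2)+(1-q)\,\mathbb E\,\mathcal T_x(\mathsf z)^2,\qquad P(x)=q+2(1-q)\bar\Phi(x),$$

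$$\Gamma(x,x_0)=(x-x_0)P(x)-x\{P(x_0)-P(x)\}.$$

**Theorem 4.4.** In this setting, suppose that $\tau>0$. As $\delta\to\infty$, uniformly over bounded $\lambda>0$ and $\mu\ge0$,

$$\bar\rho^2\operatorname{Risk}(\lambda,\mu)=\tau^2R_0(x)-\frac{2\rho\tau\,\mathbb E|\Xi|}{\bar\rho\sqrt\delta}\,\{2xP(x)+\Gamma(x,x_0)\}+O(1/\delta).$$

Since $\Gamma(x,x)=0$, the function $\Gamma$ measures the gain from smoothing. Let $x^*$ minimize $R_0$. Define $q^*=0.1428\ldots$ by $q^*/(1-q^*)=2\{\phi(1)-\bar\Phi(1)\}$.

**Corollary 4.5.** In the setting of Theorem 4.4, let $\rho>0$.

(i) If $q>q^*$, there is $c>0$ such that, for all large $\delta$,
$$\inf_{\lambda,\mu>0}\operatorname{Risk}(\lambda,\mu)\le(1-c/\sqrt\delta)\inf_{\lambda>0}\operatorname{Risk}(\lambda,0).$$

(ii) If $q\le q^*$ and $x=x^*$, then each fixed $x_0\in(0,x^*)$ gives a larger risk than the unsmoothed choice $x_0=x^*$, for all large $\delta$.

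Both results are proved in §6.4. The value $q^*$ does not depend on the missing rate, the noise level or the signal magnitudes.

## 5 Discussion

Independence of the design entries is used throughout, and we do not treat correlated designs, other norms or rank-based Hessians. The constants in Theorem 3.1 are not explicit. The gain in Corollary 4.5 is of second order and is proved for large $\delta$, where $\hat H$ is positive definite. For other $\delta$ the comparison is determined by (4.2). All comparisons are within the Dantzig-type family. If the covariates are known to be independent, zero imputation without a correction is also available (Chandrasekher et al., 2020).

## 6 Proofs of Main Results

### 6.1 Preliminaries

We have $\sqrt{\bar\rho}\,y=\bar\rho A\theta^*+\sqrt{\bar\rho}\{(X-Z)\theta^*+w\}$. Given $\theta^*$, $A$ and the missingness pattern, the second term has independent coordinates. By Lindeberg's theorem and convergence of the variances, their laws tend to $N(0,\sigma_0^2)$ in $W_2$, uniformly over the coordinates.

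We can therefore couple that term with a vector $e\sim N(0,\sigma_0^2I)$ independent of $(A,\theta^*)$, with error $o_P(\sqrt n)$. The pair

$$H=A^\top A-\rho I,\qquad b=A^\top(\bar\rho A\theta^*+e)$$

then satisfies $\|\hat H-H\|=o_P(1)$ and $\|\hat b-b\|=o_P(\sqrt d)$.

Call a pair of index sets $(S,T)$ *$c$-admissible* if $|S\setminus T|\le(1-c)n$ in the case $\rho>0$, and if $|S|\le(1-c)n$ in the case $\rho=0$.

**Lemma 6.1.** Fix $c>0$. There are $C_0,\kappa>0$ such that the following hold w.h.p.

(a) $\|A\|\le C_0$, and $\|v\|\le C_0(\|Hv\|+\|v\|_1/\sqrt d)$ for all $v$. The same holds for $\hat H$.

(b) If $(S,T)$ is $c$-admissible and $v$ is supported on $S$, then $\|(Hv)_T\|+\|Av\|_1/\sqrt d\ge\kappa\|v\|$.

(c) If in addition $|T|\ge|S|+cd$, then $\|(Hv)_T\|\ge\kappa\|v\|$.

Let $\omega,\tilde\omega\sim N(0,I_d)$ be independent of each other and of everything else. For $\nu\in(0,1]$, put

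$$L(\theta,u)=\|\theta\|_1+u^\top(H\theta-b)-\lambda\|u\|_1-\frac\mu2\|u\|^2,$$

$$L_\nu(\theta,u)=L(\theta,u)+\frac\nu2\|\theta-\omega\|^2-\frac\nu2\|u-\tilde\omega\|^2 .$$

From now on $(\theta,u)$ is the unique saddle point of $L_\nu$, and $S,T$ are the supports of $\theta,u$. Put

$$r=A(\theta-\bar\rho\theta^*)-e,\quad z=Au,\quad g=H\theta-b=A^\top r-\rho\theta,\quad p=Hu=A^\top z-\rho u .$$

The optimality conditions state that, for some $s\in\partial\|\theta\|_1$ and $\tilde s\in\partial\|u\|_1$,

$$-p=s+\nu(\theta-\omega),\qquad g=\lambda\tilde s+\mu u+\nu(u-\tilde\omega). \tag{6.1}$$

**Lemma 6.2.** W.h.p., $\|\theta\|+\|u\|\le C\sqrt d$ for all $\nu\in(0,1]$ and all $\omega,\tilde\omega$ of norm at most $2\sqrt d$. Both $L$ and its analogue for $(\hat H,\hat b)$ have saddle points within this bound. The saddle value $L^\star$ of $L$ satisfies $\min F=L^\star+o_P(d)$.

We perturb (4.1) in the same way, using scalar standard normal variables $\omega,\tilde\omega$, and we allow $\beta,\gamma\ge0$ when $\nu>0$. Put

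$$\alpha_-=\alpha-\rho,\quad\beta_+=\beta+\nu,\quad\gamma_+=\gamma+\mu+\nu,\quad D=\alpha_-^2+\beta_+\gamma_+ .$$

With $\mathsf s\in\partial|\vartheta|$ and $\tilde{\mathsf s}\in\partial|\upsilon|$, the scalar optimality conditions are

$$\xi_1-\nu\tilde\omega=\alpha_-\vartheta-\gamma_+\upsilon-\lambda\tilde{\mathsf s},\qquad\xi_2+\nu\omega=\beta_+\vartheta+\alpha_-\upsilon+\mathsf s. \tag{6.2}$$

These are the equations (6.1) for $(\mathsf g,\mathsf p)^\top=M(V-\zeta)-\rho(\vartheta,\upsilon)^\top$. They divide the plane into nine polygonal regions, one for each sign pattern of $(\vartheta,\upsilon)$. The pattern $(0,0)$ corresponds to the box $[-\lambda,\lambda]\times[-1,1]$.

Let $\pi_{11}$, $\pi_{10}$ and $\pi_{01}$ be the probabilities that both variables, only $\vartheta$, and only $\upsilon$ are nonzero. Differentiating (6.2) gives $\delta^{-1}\mathbb E[\partial V/\partial\xi]=\left(\begin{smallmatrix}\chi_0&\chi_1\\-\chi_2&\chi_0\end{smallmatrix}\right)$, where

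$$\delta\chi_0=\frac{\pi_{11}\alpha_-}D,\qquad\delta\chi_1=\frac{\pi_{11}\gamma_+}D+\frac{\pi_{10}}{\beta_+},\qquad\delta\chi_2=\frac{\pi_{11}\beta_+}D+\frac{\pi_{01}}{\gamma_+}. \tag{6.3}$$

The second equation of (4.2) is thus equivalent to

$$(\alpha,\gamma,\beta)=m\,(1+\chi_0,\chi_1,\chi_2),\qquad m=\det M=\frac1{(1+\chi_0)^2+\chi_1\chi_2}. \tag{6.4}$$

**Lemma 6.3.** For each $\nu\in(0,1]$, the perturbed system (4.2) has a solution for which the following hold.

(a) The empirical law of the rows of $(\theta^*,\omega,\tilde\omega,\theta,u,g,p)$ converges to that of $(\Theta,\omega,\tilde\omega,\vartheta,\upsilon,\mathsf g,\mathsf p)$.

(b) The empirical law of the rows of $(r,z)$ converges to $N(0,MQM^\top)$.

(c) $\|A\varphi(s,u)\|_\infty=o_P(\sqrt n)$ for each Lipschitz function $\varphi$, applied entrywise.

(d) $d^{-1}\mathbb E\operatorname{tr}\{\nu I+H_{ST}H_{TS}/(\mu+\nu)\}^{-1}\to\delta\chi_1$.

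**Lemma 6.4.** For $\nu=0$, the system (4.2) has a unique solution with $Q\succ0$ and $\beta,\gamma>0$. The solutions of Lemma 6.3 converge to it as $\nu\to0$. It satisfies

$$\pi_{10}<\delta,\qquad\pi_{11}+\pi_{10}<\delta\ \text{ if }\rho=0,\qquad\pi_{01}-\pi_{10}=\delta\mu\beta/m. \tag{6.5}$$

### 6.2 Proof of Theorem 4.2

By Lemmas 6.1(a) and 6.2, a near-minimizer satisfies $\|\tilde\theta\|\le C\sqrt d$ w.h.p. Hence, for every fixed $K$,

$$\sup_{\|u'\|\le K\sqrt d}L(\tilde\theta,u')\le L^\star+o_P(d). \tag{6.6}$$

Fix a nonzero Lipschitz function $h\ge0$ with compact support in $\{(s,u):|s|<1,\ u>0\}$. Define the vectors $\varphi_1=h(s,u)(\lambda+\mu u)$ and $\varphi_2=h(s,u)(\rho u-s)$ entrywise.

Let $\nu=\nu_d\to0$ so slowly that the following hold:

- Lemma 6.3(a) and (b) hold with the limits for $\nu=0$.
- Lemma 6.3(c) holds for $\varphi_1$ and $\varphi_2$.
- The trace in Lemma 6.3(d) is $O_P(d)$.
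- For a large fixed $K$, the error in (6.6) is at most $\nu d$ w.h.p.

Put $\Delta=\tilde\theta-\theta$, $f=H\Delta$, $\eta=\nu^{1/7}$ and $\mu_+=\mu+\nu$. It suffices to prove that $\|\Delta\|=o_P(\sqrt d)$.

**Step 1: approximate complementarity.** If $(\theta^0,u^0)$ is a bounded saddle point of $L$, then $L^\star\le L(\theta,u^0)\le L(\theta,u)+C\nu d$. Apply (6.6) to $u'=u+v$ with $\|v\|_\infty\le1$, and use (6.1). With $k(x)=\lambda|x|+\mu x^2/2$, we obtain

$$\sum_j(|\tilde\theta_j|-s_j\tilde\theta_j)+\sum_j\max_{|v|\le1}\{v(\lambda\tilde s_j+\mu u_j+f_j)-k(u_j+v)+k(u_j)\}\le C\nu d .$$

All summands are nonnegative. Let $B$ contain every index $j$ for which one of the following holds:

- One of the two summands exceeds $\nu/\eta$.
- $|\theta_j|<\eta$ and $|s_j|>1-\eta$.
- $|u_j|<\eta$ and $|\tilde s_j|>1-\eta$.

The boundaries of the nine regions have probability zero in the limit, so $|B|=o_P(d)$. For $j\notin B$,

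$$\begin{aligned}|\Delta_j|&\le\nu/\eta^2&&\text{if }j\notin S,\\ |f_j|&\le2\sqrt{\nu\mu_+}/\eta^2&&\text{if }j\in T,\\ |\lambda\tilde s_j+f_j|&\le\lambda+o(1)&&\text{if }j\notin T.\end{aligned} \tag{6.7}$$

The second line uses $|v|=\eta\sqrt{\nu/\mu_+}$ and the third uses $|v|=\eta$. Consequently $\Delta'=\Delta_{S\cup B}$ satisfies

$$\|\Delta-\Delta'\|=o(\sqrt d),\qquad\|(H\Delta')_{T\setminus B}\|\le C\sqrt{\nu\mu_+d}/\eta^2=o(\sqrt d). \tag{6.8}$$

**Step 2: there are few flat directions.** Consider the quadratic form $\|(Hv)_{T\setminus B}\|^2$ on $\mathbb R^{S\cup B}$. Let $\mathcal U_B$ be the span of its eigenvectors with eigenvalue at most $\nu\mu_+/\eta^6$. By (6.8), $\Delta$ lies within $o(\sqrt d)$ of $\mathcal U_B$.

The conditions $v_B=0$ and $(Hv)_B=0$ remove at most $2|B|$ dimensions from $\mathcal U_B$. On what remains, the form equals $\|H_{TS}v\|^2$. Each eigenvalue of $H_{ST}H_{TS}$ that is at most $\nu\mu_+/\eta^6$ contributes at least $\eta^6/(2\nu)=1/(2\eta)$ to the trace in Lemma 6.3(d). Therefore

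$$\dim\mathcal U_B\le2|B|+O_P(\eta d)=o_P(d).$$

**Step 3: inactive columns behave like new samples.** Let $J=\{j:\theta_j^*=\theta_j=u_j=0\}$. Since $q<1$, we have $|J|\ge cd$ w.h.p.

Condition on $\theta^*$ and $e$, and fix a set $J_0$ on which $\theta^*$ vanishes. Delete the columns in $J_0$ and solve the reduced saddle problem. By (6.1) and uniqueness, $J=J_0$ exactly when two conditions hold. First, the reduced solution has no index with $\theta^*_j=\theta_j=u_j=0$. Second, for each $j\in J_0$, the triple $(a_j,\omega_j,\tilde\omega_j)$ lies in

$$\mathcal E=\{(a,\omega,\tilde\omega):\ |a^\top r+\nu\tilde\omega|\le\lambda,\ |a^\top z-\nu\omega|\le1\},$$

where $(r,z)$ comes from the reduced problem. Hence, given $J$ and the triples outside $J$, the triples in $J$ are i.i.d. from their original law conditioned on $\mathcal E$.

Choose deterministic integers $1\le k_d=o(d)$ that bound $|B|$ and $\dim\mathcal U_B$ w.h.p. For each set $B$ obeying these bounds, take a net of mesh $k_d/\sqrt d$ in the ball of radius $C\sqrt d$ of $\mathcal U_B$. There are $e^{o(d)}$ net points in total. For a given $B$, the net and its image under $A$ depend only on the triples outside $J\setminus B$.

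Let $\psi(x)=\min\{(|x|-\lambda)_+,1\}$. Hoeffding's inequality and a union bound show that, uniformly over $B$ and the net points $v$,

$$\frac1{|J\setminus B|}\sum_{j\in J\setminus B}\psi(a_j^\top(r+Av))=\mathbb E_a[\psi(a^\top(r+Av))\mid\mathcal E]+o_P(1).$$

Here $\mathbb E_a$ integrates over a new triple. For $j\in J$ we have $a_j^\top(r+A\Delta)=\lambda\tilde s_j+f_j+\rho\Delta_j-\nu\tilde\omega_j$. By (6.7), the left side is therefore $o_P(1)$ at the net point nearest to $\Delta$. Since $\psi$ is Lipschitz,

$$\mathbb E_a[\psi(a^\top(r+A\Delta))\,1_{\mathcal E}]=o_P(1). \tag{6.9}$$

**Step 4: the flat directions are blocked.** Pass to a subsequence along which all the preceding statements hold almost surely. Fix an outcome, and take further subsequences as needed.

Choose $\ell\to\infty$ with $\ell=o(n)$ so slowly that $r$, $z$, $A\varphi_1$ and $A\varphi_2$ have norm $o(\sqrt n)$ on every set of $\ell$ coordinates. Write

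$$A\Delta=v^\sharp+t_1r+t_2z+v^\perp,$$

where $v^\sharp$ keeps the $\ell$ entries of $A\Delta$ of largest magnitude and $v^\perp$ is orthogonal to $r$ and $z$. The coefficients $t_1,t_2$ are bounded because $MQM^\top\succ0$. Moreover $\|v^\perp\|_\infty=o(\sqrt n)$, and $v^\perp$ has norm $o(\sqrt n)$ on the support of $v^\sharp$.

By Lindeberg's theorem, $a^\top v^\perp$ converges to a Gaussian variable of variance $\lim\|v^\perp\|^2/n$. It is independent of the limit of $(a^\top r,a^\top z,a^\top v^\sharp)$. The event $\mathcal E$ has positive limiting probability, and by (6.9) the limit of $a^\top(r+A\Delta)$ is bounded on it. The Gaussian variable must therefore vanish, so $\|v^\perp\|=o(\sqrt n)$.

The vectors $\varphi_i$ have bounded entries and are supported on $T\setminus S$. By (6.7), and the Cauchy–Schwarz inequality on $B$,

$$\varphi_i^\top A^\top A\Delta=\varphi_i^\top(f+\rho\Delta)=o(d).$$

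The contributions of $v^\sharp$ and $v^\perp$ to the left side are $o(d)$. The matrix $d^{-1}(\varphi_1,\varphi_2)^\top A^\top(r,z)$ converges to $\mathbb E[h(\mathsf s,\upsilon)GG^\top]$, where $G=(\lambda+\mu\upsilon,\ \rho\upsilon-\mathsf s)^\top$. This limit is positive definite, because $(\mathsf s,\upsilon)$ has a positive density on the support of $h$. Thus $t_1,t_2\to0$, and so $\|A\Delta\|_1=o(d)$.

By (6.5), the pair $(S\cup B,T\setminus B)$ is $c$-admissible for some fixed $c>0$. Lemma 6.1(b) and (6.8) now give $\|\Delta\|=o(\sqrt d)$. ∎

### 6.3 Proof of Theorem 3.1

Let $\hat\theta$ be a minimizer. Put $\hat u=\mathcal T_\lambda(\hat H\hat\theta-\hat b)/\mu$ and $\hat s=-\hat H\hat u\in\partial\|\hat\theta\|_1$. By §6.2, $(\hat s,\hat u)$ is within $o_P(\sqrt d)$ of $(s,u)$.

For a small fixed $\eta>0$, let $S_1=\{j:|\hat s_j|\ge1-\eta\}$ and $T_1=\{j:|\hat u_j|>\eta\}$. Since $\mu>0$, (6.5) gives a $c_1>0$ such that, w.h.p., $(S_1,T_1)$ is $2c_1$-admissible and $|T_1|\ge|S_1|+2c_1d$.

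Let $F(\hat\theta+\Delta)\le F(0)$ and put $f=\hat H\Delta$. Since $F(0)=O(d)$, Lemma 6.1(a) gives $\|\Delta\|+\|f\|\le C\sqrt d$. Adding the Bregman divergences of the two parts of $F$ yields

$$F(\hat\theta+\Delta)-F(\hat\theta)\ge\eta\sum_{j\notin S_1}|\Delta_j|+\frac1{2\mu}\sum_{j\in T_1}\min(f_j^2,\mu^2\eta^2).$$

Let $B=\{j:|\Delta_j|+|f_j|>K\}$, with $K$ so large that $|B|\le c_1\min(n,d)/2$. The right side is at least

$$c\,\big(\|\Delta_{(S_1\cup B)^c}\|^2+\|f_{T_1\setminus B}\|^2\big).$$

Lemma 6.1(c) applies to $(S_1\cup B,T_1\setminus B)$, and it holds for $\hat H$ with $\kappa/2$. It bounds the last display below by $c'\|\Delta\|^2$. This proves (3.1) and uniqueness.

The smooth part of $F$ has a $\Lambda$-Lipschitz gradient, where $\Lambda=\|\hat H\|^2/\mu$. Both algorithms are monotone. After $k$ steps from $\theta^0$, their objective errors are at most $\Lambda\|\theta^0-\hat\theta\|^2/(2k)$ and $2\Lambda\|\theta^0-\hat\theta\|^2/k^2$, respectively (Beck and Teboulle, 2009a,b). By (3.1), a bounded number of steps halves the error. ∎

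### 6.4 Proofs of Theorem 4.4 and Corollary 4.5

By Remark 4.3 it suffices to prove the expansion uniformly for $\mu>0$. Note that $\tau^2=\sigma_0^2+\rho^2\mathbb E\Xi^2$. Call a quantity *negligible* if it is smaller than every power of $1/\delta$.

**Locating the solution.** Consider the compact convex set of $(\chi,Q)$ with

$$0\le\delta\chi_0,\ \delta\chi_1\le K,\qquad K^{-1}\le\delta\chi_2,\ \delta Q_{22}\le K,\qquad Q\succeq\Sigma_0,\qquad Q_{11}\le2\tau^2 .$$

Define $M=I+O(1/\delta)$ by (6.4), and update $(\chi,Q)$ by (6.3) and (4.2). This map is continuous. We show that it preserves the set for a large $K$ and all large $\delta$.

The event $\{|\zeta_1|\le\delta^{1/4},\ |\zeta_2|\le1/4\}$ has a negligible complement, and $|\xi_2|\le1/3$ on it. Substitution in (6.2) shows that on this event

$$\vartheta=\frac{\alpha_-}D\,\mathcal T_{\lambda+\gamma_+/\alpha_-}\Big(\xi_1+\frac{\gamma_+}{\alpha_-}\xi_2\Big),\qquad\upsilon=\begin{cases}(\xi_2-\beta\vartheta-\operatorname{sign}\vartheta)/\alpha_-,&\vartheta\ne0,\\-\mathcal T_\lambda(\xi_1)/\gamma_+,&\vartheta=0.\end{cases} \tag{6.10}$$

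Here $\upsilon\neq0$ exactly when $|\xi_1|>\lambda$. Equation (6.2) always gives $|\vartheta|+|\upsilon|\le C(1+\|\xi\|)$, so the complement contributes negligibly to moments.

It follows that $\pi_{10}$ is negligible, $\mathbb E(\vartheta-\Theta)^2\le C$, and $c\le\mathbb E\upsilon^2\le C$. In particular, the updated $Q_{11}$ is $\tau^2+o(1)$. If $f_\xi$ is the density of $\xi$, then

$$\frac{\pi_{01}}{\gamma_+}=\int_{\mathbb R}\int_{-1}^1f_\xi(-\lambda\operatorname{sign}v-\gamma_+v,\ \alpha_-v+t)\,dt\,dv .$$

The part where the second argument exceeds $1/2$ in absolute value is negligible. The remainder lies in $[c,C]$, because the density of $\xi_1$ is bounded above, and is bounded below on compact sets.

For large $\delta$ these constants do not depend on $K$, so the set is preserved. Brouwer's theorem gives a fixed point. By Lemma 6.4 it is the solution of (4.2).

**Expansion.** Equations (6.3) and (6.4) give $1-\alpha=\pi_{11}/(\delta\bar\rho)+O(\delta^{-2})$ and $\beta\gamma_+=\pi_{01}/\delta+O(\delta^{-2})$. Hence (6.10) becomes

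$$\bar\rho\vartheta=\mathcal T_{\tau x}\big((1+\kappa_1)\bar\rho\Theta+W\big)+O_{L^2}(1/\delta),\qquad W=\zeta_1+\frac\mu{\bar\rho}\zeta_2,$$

where

$$\kappa_1=\bar\rho\Big(1+\frac{\rho\alpha_-}D\Big)-1=\frac{\rho(\pi_{11}-\pi_{01})}{\delta\bar\rho^2}+O(\delta^{-2}).$$

On $\{\Xi\ne0\}$, up to errors $O_{L^2}(\delta^{-1/2})$,

$$\vartheta-\Theta=(W-\tau x\operatorname{sign}\Xi)/\bar\rho,\qquad\upsilon=-\operatorname{sign}\Xi/\bar\rho .$$

Put $k_1=2\rho\tau\mathbb E|\Xi|/(\bar\rho\sqrt\delta)$. Since $V_1=\rho\Theta+(\vartheta-\Theta)$, equation (4.2) gives, up to $O(1/\delta)$,

$$Q_{11}=\tau^2-k_1x,\qquad Q_{12}=-k_1/(2\tau),\qquad\operatorname{Var}W=\tau^2-k_1(2x-x_0).$$

Also $\pi_{11}=P(x)+O(\delta^{-1/2})$ and $\pi_{11}+\pi_{01}=P(x_0)+O(\delta^{-1/2})$. Therefore

$$\bar\rho^2\operatorname{Risk}=q(\operatorname{Var}W+\tau^2x^2)+(1-q)\mathbb E\,\mathcal T_{\tau x}(W)^2-k_1x\{2P(x)-P(x_0)\}+O(1/\delta).$$

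At $\operatorname{Var}W=\tau^2$, the first two terms sum to $\tau^2R_0(x)$ and have derivative $P(x)$ in $\operatorname{Var}W$. This proves Theorem 4.4.

**The corollary.** We have $R_0'(x)=2\{xP(x)-2(1-q)\phi(x)\}$ and $R_0''=2P\ge2q$. Thus $x^*<1$ exactly when $q>q^*$, and

$$\Gamma(x^*,x_0)=2(1-q)\int_{x_0}^{x^*}\Big\{\frac{\phi(x^*)}{x^*}-x^*\phi(t)\Big\}dt .$$

If $x^*\ge1$, this is negative for every $x_0<x^*$, which proves (ii). If $x^*<1$, it is positive for $x_0$ slightly below $x^*$.

For (i) we must also exclude large $\lambda$ when $\mu=0$. By (1.1), $\mathbb E|\vartheta|$ is nonincreasing in $\lambda$. For any fixed $\lambda_1$ and all $\lambda\ge\lambda_1$, (6.10) at $\lambda_1$ therefore gives

$$\operatorname{Risk}(\lambda,0)^{1/2}\ge\mathbb E|\Theta|-\mathbb E|\vartheta|\ge(q\lambda_1-\tau)/\bar\rho-o(1).$$

So the infimum can be restricted to bounded $\lambda$. Strong convexity of $R_0$ then gives

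$$\bar\rho^2\inf_\lambda\operatorname{Risk}(\lambda,0)=\tau^2R_0(x^*)-2k_1x^*P(x^*)+O(1/\delta).$$

Choosing $x=x^*$ and an $x_0$ with $\Gamma(x^*,x_0)>0$ proves (i). ∎

## A Proofs of Lemmas 6.1 and 6.2

*Proof of Lemma 6.1.* (a) Standard sub-Gaussian bounds (Vershynin, 2018) give $\|A\|\le C$. They also give $\|Av\|^2\ge\frac{1+\rho}2\|v\|^2$ for all $c'd$-sparse $v$, if $c'$ is small. Such vectors satisfy $\|Hv\|\ge\bar\rho\|v\|/2$. Any $v$ lies within $C\|v\|_1/\sqrt d$ of its best $c'd$-sparse approximation, and (a) follows.

Fix a small $\varsigma>0$ and ignore rounding. Write $A_J$ for the rows of $A$ in $J$. The sparse lower bounds fail with exponentially small probability. The same argument therefore gives, w.h.p. for all $J$ with $|J|=\varsigma d$,

$$\|v\|\le C(\|A_{J^c}v\|+\|v\|_1/\sqrt d). \tag{A.1}$$

We also need a small-ball bound. Suppose that $\|x\|\le C$ and $\|x\|_1\ge c''\sqrt d$. The entries of $x$ of size $O(d^{-1/2})$ then carry a Euclidean norm bounded below. Let $A'$ be a submatrix of $A$ or $A^\top$ with $N$ rows. By the Berry–Esseen theorem, each coordinate of $\sqrt nA'x$ falls in a given interval of length $t$ with probability at most $C(t+d^{-1/2})$.

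A vector of norm at most $\iota$ has at most $\varsigma d$ entries above $\iota/\sqrt{\varsigma d}$. So, for a fixed vector $x'$, a fixed $\iota\in(0,1)$ and large $d$,

$$\mathbb P(\|A'x-x'\|\le\iota)\le C^d\iota^{N-\varsigma d}, \tag{A.2}$$

with $C$ independent of $\iota$.

(b) Suppose that a unit vector $v$ violates the inequality. Let $J$ index the $\varsigma d$ largest entries of $Av$ in magnitude, so that $\|A_{J^c}v\|\le C\kappa$. Then $v$ lies within $C\kappa$ of the subspace

$$\mathcal V=\mathbb R^{S\setminus T}+\{(A_J^\top x)_T:x\in\mathbb R^J\}\ \text{ if }\rho>0,\qquad\mathcal V=\mathbb R^S\ \text{ if }\rho=0 .$$

This subspace has dimension at most $(1-c)n+\varsigma d$. For fixed $(S,T,J)$ it is independent of $A_{J^c}$.

By (A.1), $\mathcal V$ contains a unit vector $x$ with $\|A_{J^c}x\|\le C\kappa$ and $\|x\|_1\ge c''\sqrt d$. Apply (A.2) to a $\kappa$-net of the unit vectors of $\mathcal V$ obeying this ℓ₁ bound, and sum over $(S,T,J)$. The probability is at most $C^d\kappa^{cn-3\varsigma d}$. This tends to zero if first $\varsigma$ and then $\kappa$ are small.

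(c) Let $v$ be a unit vector with $\|(Hv)_T\|\le\iota\le\kappa/2$, and define $J$ as above. By (b), $x=A_Jv$ satisfies $\|x\|_1\ge c''\sqrt d$. Moreover

$$(Hv)_T=(A_J^\top x)_T+(A_{J^c}^\top A_{J^c}v-\rho v)_T .$$

Take a deterministic $\iota$-net of the bounded pairs $(v,x)\in\mathbb R^S\times\mathbb R^J$ obeying this ℓ₁ bound. Condition on $A_{J^c}$ and apply (A.2). The total probability is at most $C^d\iota^{cd-2\varsigma d}$, which tends to zero for small $\iota$. Finally, replace $\kappa$ by $\iota$. ∎

*Proof of Lemma 6.2.* Let $\Pi_\iota$ project onto the eigenvectors of $A^\top A$ with eigenvalues within $\iota$ of $\rho$. The spectral measure of $A^\top A$ converges to the Marchenko–Pastur law $\mathrm{MP}$. So does its spectral measure in any independent direction (Bai et al., 2007). Hence

$$d^{-1}\|\Pi_\iota b\|^2\le C\int_{|x-\rho|\le\iota}x\,d\mathrm{MP}(x)+o_P(1).$$

The integral tends to zero with $\iota$. Inverting $H$ on the other eigenvectors gives $\theta_0$ with $\|\theta_0\|\le C\sqrt d$ and $\|H\theta_0-b\|\le\lambda\sqrt d/(2C_0)$. We may arrange the same bound for $(\hat H,\hat b)$.

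The inequality $L_\nu(\theta,0)\le L_\nu(\theta_0,u)$ yields

$$\|\theta\|_1+\lambda\|u\|_1+\frac\nu2\|\theta-\omega\|^2\le Cd+\frac{\lambda\sqrt d}{2C_0}\|u\| .$$

By (6.1) and Lemma 6.1(a), $\|u\|\le C_0(\sqrt d+\nu\|\theta-\omega\|+\|u\|_1/\sqrt d)$. So the left side is $O(d)$ and $\|u\|=O(\sqrt d)$. Now (6.1) bounds $\|H\theta\|$, and Lemma 6.1(a) bounds $\|\theta\|$.

Letting $\nu\to0$ gives bounded saddle points for both pairs. The two Lagrangians differ by $o_P(d)$ on the ball of radius $C\sqrt d$, and hence so do their saddle values. ∎

## B Proof of Lemma 6.3

**An identity.** Let $V,V'$ be built from parameters $(Q,M)$ and $(Q',M')$ with the same $(\Theta,\omega,\tilde\omega)$. Let $(\zeta,\zeta')$ be jointly Gaussian with cross-covariance $K$, and put $G=M(V-\zeta)$. If $M'$ satisfies the second equation of (4.2), Gaussian integration by parts gives

$$\delta^{-1}\mathbb E[GV'^\top]=MKM'^\top+M(\delta^{-1}\mathbb E[VV'^\top]-K). \tag{B.1}$$

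Suppose that both parameter pairs solve (4.2) and that $K=\Sigma_0+\delta^{-1}\mathbb E[VV'^\top]$. Four applications of (B.1) show that $\mathbb E[(G-G')(V-V')^\top]$ is symmetric. Its off-diagonal entries then give

$$\mathbb E[(\mathsf g-\mathsf g')(\upsilon-\upsilon')]-\mathbb E[(\mathsf p-\mathsf p')(\vartheta-\vartheta')]=0. \tag{B.2}$$

By (6.1), the left side is at least $\nu\,\mathbb E\|V-V'\|^2$.

**Existence.** Consider the compact convex set

$$\nu\delta\chi_0^2\le\chi_1,\chi_2\le1/(\nu\delta),\qquad Q\succeq\Sigma_0,\qquad\operatorname{tr}(Q-\Sigma_0)\le K_0 .$$

On it, (6.4) defines a continuous $M$ that is bounded independently of $K_0$. Update $\chi$ by (6.3). Replace $Q$ by $\Sigma_0+tQ_V$, where $Q_V=\delta^{-1}\mathbb E[VV^\top]$ and $t=\min(1,K_0/\operatorname{tr}Q_V)$.

Since $\beta_+,\gamma_+\ge\nu$, this map preserves the set. It is continuous because $(\omega,\tilde\omega)$ has a density. By Brouwer's theorem it has a fixed point.

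At that point, the off-diagonal entries of (B.1) with $V'=V$ give

$$\mathbb E[\mathsf g\upsilon-\mathsf pV_1+\rho\bar\rho\Theta\upsilon]\le\delta\beta\sigma_0^2 .$$

By (6.1), the left side is at least $\nu\mathbb E\|V\|^2-C\{1+(\mathbb E\|V\|^2)^{1/2}\}$. So $Q_V$ is bounded independently of $K_0$, and $t=1$ when $K_0$ is large.

**Convergence.** Let $\zeta^0\in\mathbb R^{d\times2}$ have independent $N(0,Q)$ rows, and put $Y^{-1}=0$. Let row $j$ of $V^t$ be the scalar solution $V$ at $(\zeta_j^t,\theta_j^*,\omega_j,\tilde\omega_j)$. This is a Lipschitz function. Iterate

$$Y^t=(e,0)-AV^t+Y^{t-1}(I-M)^\top,\qquad\zeta^{t+1}=V^t+A^\top Y^t .$$

We use the state evolution theorem in the following form.

1. The joint empirical law of the rows of $(\theta^*,\omega,\tilde\omega,\zeta^0,\dots,\zeta^t)$ converges. In the limit, $(\zeta^1,\dots,\zeta^t)$ is centered Gaussian and independent of the rest, with $\mathbb E[\zeta^{k+1}(\zeta^{l+1})^\top]=\Sigma_0+\delta^{-1}\mathbb E[V^k(V^l)^\top]$.
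2. The rows of $(Y^0,\dots,Y^{t-1})$ have the same Gaussian limit.
3. Any vector formed from $\theta^*,\omega,\tilde\omega,e,\zeta^0$ by a fixed number of products with $A$ or $A^\top$ and row-wise Lipschitz maps has a limiting empirical law.

See Javanmard and Montanari (2013) and Gerbelot and Berthier (2023) for Gaussian matrices, Wang et al. (2024) for sub-Gaussian matrices, and Celentano et al. (2020) for the reduction of item 3 to AMP. A two-column iteration is a one-column iteration with memory. Any nondegeneracy assumption is removed by adding independent noise of vanishing variance to the iterates, since all the maps are Lipschitz.

Every $\zeta^t$ has limiting covariance $Q$. The cross-covariances $K_t$ of $\zeta^t$ and $\zeta^{t+1}$ satisfy $K_0=0$ and $K_{t+1}=\mathcal F(K_t)$, where $\mathcal F(K)=\Sigma_0+\delta^{-1}\mathbb E[VV'^\top]$.

For $0\preceq K\preceq Q$, represent $\zeta,\zeta'$ through a common $N(0,K)$ component. The conditional Jensen inequality shows that $\mathcal F$ is monotone and that $0\preceq\mathcal F(K)\preceq Q$. Thus $K_t$ increases to a fixed point of $\mathcal F$. By (B.2), that fixed point is $Q$.

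Successive iterates therefore differ by $o(\sqrt d)$, as first $d\to\infty$ and then $t\to\infty$. Up to errors of this size,

$$AV^t-(e,0)=-Y^tM^\top,\qquad A^\top\{AV^t-(e,0)\}=(V^t-\zeta^t)M^\top .$$

So $V^t$ satisfies (6.1) up to such errors. By $\nu$-strong convexity and concavity, it approaches $(\theta-\bar\rho\theta^*,u)$. This proves (a) and (b). Item 3 gives (c), since a vector whose empirical law converges in $W_2$ has sup-norm $o_P(\sqrt n)$.

For (d), the map $(\omega,\tilde\omega)\mapsto(\theta,u)$ is nonexpansive and piecewise affine. By (6.1), almost everywhere on the coordinates in $S$,

$$\partial\theta/\partial\omega=\nu\{\nu I+H_{ST}H_{TS}/(\mu+\nu)\}^{-1}.$$

Let $\theta^\circ$ be the solution at $\omega=\tilde\omega=0$. The variable $d^{-1}\omega^\top(\theta-\theta^\circ)$ is uniformly integrable. By (a) and Lemma 6.2 it converges to $\mathbb E[\omega\vartheta]=\nu\delta\chi_1$. Gaussian integration by parts proves (d). ∎

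## C Proof of Lemma 6.4

**Compactness.** By Lemmas 6.2 and 6.3, $Q$ and $MQM^\top$ are bounded as $\nu\to0$.

Suppose that $Q_{22}\to0$ along a sequence. For a slowly decreasing $\nu_d$ we then have $\|u\|=o_P(\sqrt d)$. By (6.1), $|S|=o_P(d)$ and $\|g-\lambda\tilde s\|=o_P(\sqrt d)$. Multiplying $g$ by $v=\mathcal T_\lambda(b)$ gives

$$\|v\|^2\le(Hv)^\top\theta+o_P(d)=o_P(d),$$

because $Hv$ has a limiting empirical law. But the limit law of $b$ is that of $\bar\rho\Theta$ plus an independent nondegenerate Gaussian variable. This is a contradiction.

Since $\det Q\ge\sigma_0^2Q_{22}$, it follows that $Q\succeq cI$ and that $M$ is bounded.

Next we show that $m=\alpha^2+\beta\gamma$ stays away from zero. The diagonal of the second equation of (4.2) reads

$$\delta(1-\alpha)=\pi_{11}\frac{\alpha\alpha_-+\beta\gamma_+}D+\pi_{10}\frac\beta{\beta_+}=\pi_{11}\frac{\alpha\alpha_-+\gamma\beta_+}D+\pi_{01}\frac\gamma{\gamma_+}. \tag{C.1}$$

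Suppose that $\alpha,\beta\to0$. Then $\mathsf p=-\rho\upsilon+o_P(1)$, while $|\mathsf p|=1+o_P(1)$ on $\{\vartheta\ne0\}$. Hence $\pi_{10}\to0$. If $\rho>0$, the first fraction in (C.1) tends to zero. If $\rho=0$, it lies in $[0,1]$ and $\pi_{11}\to0$. In both cases (C.1) gives $\delta=0$, which is false.

If $\alpha,\gamma\to0$, then $\mathsf g=-\rho\vartheta+o_P(1)$, while $|\mathsf g|\ge\lambda-o_P(1)$ on $\{\upsilon\ne0\}$. The last expression in (C.1) gives the same contradiction.

Thus the left sides of (6.2) have a joint density that is bounded below on compact sets, uniformly for small $\nu$. The region $\{0<\vartheta<1,\ \upsilon=0\}$ has area $2\lambda\beta_+$, and $\{\vartheta=0,\ 0<\upsilon<1\}$ has area $2\gamma_+$. So $\pi_{10}\ge c\beta_+$ and $\pi_{01}\ge c\gamma_+$.

Now (6.3) and (6.4) give $\beta,\gamma\ge c$. By continuity, every limit point solves (4.2) with $Q\succ0$ and $\beta,\gamma>0$.

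**Uniqueness.** Take two such solutions. The map $K\mapsto\Sigma_0+\delta^{-1}\mathbb E[VV'^\top]$ preserves the compact convex set of possible cross-covariances, so it has a fixed point.

For this coupling, (B.2) and monotonicity of the subdifferentials give

$$(\mathsf g-\mathsf g')(\upsilon-\upsilon')=(\mathsf p-\mathsf p')(\vartheta-\vartheta')=0\quad\text{almost surely.}$$

The region boundaries have probability zero, so the two sign patterns agree almost surely.

Condition on $\Theta=0$. Write $M'\zeta'=\mathsf TM\zeta+\zeta''$, with $\zeta''$ Gaussian and independent of $\zeta$. The vectors $M\zeta$ and $M'\zeta'$ lie in the box together, which forces $\zeta''=0$. The linear map $\mathsf T$ carries each of the nine regions onto its counterpart. It therefore fixes the corners of the box, and $\mathsf T=I$. With $e_1=(1,0)^\top$,

$$0=\mathbb E\|M\zeta-M'\zeta'\|^2=\sigma_0^2\|(M-M')e_1\|^2+\delta^{-1}\mathbb E\|MV-M'V'\|^2 .$$

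Hence $\alpha=\alpha'$ and $\beta=\beta'$.

The region $\{\vartheta=0,\ \upsilon>0\}$ is a half-strip with direction $(-\gamma-\mu,\alpha_-)$. This determines $\gamma$ if $\alpha_-\ne0$. If $\alpha_-=0$, then $\chi_0=0$ and $\alpha=\alpha^2+\beta\gamma$, which again determines $\gamma$. Thus $M=M'$ and $Q=Q'$.

**The relations (6.5).** All three probabilities are positive. By (6.3) and (6.4),

$$\pi_{10}/\delta<\beta\chi_1=\beta\gamma/m\le1,\qquad\pi_{01}-\pi_{10}=\delta(\gamma_+\chi_2-\beta\chi_1)=\delta\mu\beta/m .$$

If $\rho=0$, then $\alpha\{1-m\pi_{11}/(\delta D)\}=m$. The factor in braces is positive because $\beta=m\chi_2>m\pi_{11}\beta/(\delta D)$. So $\alpha>0$, and (C.1) gives $\pi_{11}+\pi_{10}=\delta(1-\alpha)<\delta$. ∎

## References

Bai, Z., Miao, B. and Pan, G. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* 35.

Bai, Z. and Yin, Y. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

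Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58.

Beck, A. and Teboulle, M. (2009a). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

Beck, A. and Teboulle, M. (2009b). Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.* 18.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when p is much larger than n. *Ann. Statist.* 35.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.

Chandrasekher, K., El Alaoui, A. and Montanari, A. (2020). Imputation for high-dimensional linear regression. Preprint.

Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

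Dicker, L. and Lin, X. (2013). Parallelism, uniqueness, and large-sample asymptotics for the Dantzig selector. *Canad. J. Statist.* 41.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.

Gerbelot, C. and Berthier, R. (2023). Graph-based approximate message passing iterations. *Inf. Inference* 12.

Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. *Ann. Statist.* 51.

Javanmard, A. and Montanari, A. (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference* 2.

Liu, S. X., Adhikari, T. and Pandit, P. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

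Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.* 103.

Risebrow, B. and Berrett, T. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Rosenbaum, M. and Tsybakov, A. (2013). Improved matrix uncertainty selector. *IMS Collections* 9.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, T., Zhong, X. and Fan, Z. (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.* 34.

Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* 174.

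Zhao, T., Li, X., Xu, Y. and Liu, H. Statistical and computational tradeoffs of regularized Dantzig-type estimator. Manuscript.
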